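# The Minimum Energy of Over-the-Air Federated Learning Over Scalable Cell-free Massive MIMO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cell-free massive MIMO is expected to reduce the energy that clients spend on over-the-air federated learning (OTA-FL), but the evidence so far concerns particular transceivers. We determine the minimum energy over all learning algorithms, codes and receivers, up to constant factors. The network has $N$ clients that never know their current fading, $L$ access points that know the channels of the clients they serve, and an error-free downlink. To train a smooth, strongly convex model with $d$ parameters to accuracy $\epsilon$, the necessary and sufficient normalized energy per client is of order $d\log\big(1+1/(N\epsilon+N\sqrt{\epsilon/L})\big)$. Over a wide range of accuracies this grows as $1/\sqrt\epsilon$, whereas uncoded aggregation needs $1/\epsilon$. The gain comes from a doubling strategy that the clients play against the fading, using only outdated channel feedback. For a fixed number of clients per access point, we also show that a cellular system with the same number of antennas needs $\Theta(L^{\alpha/2-1})$ times more energy, where $\alpha$ is the path-loss exponent.

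## I. Introduction

In federated learning (FL), clients train a common model by exchanging updates with a server while their data stay local [1]. The server needs only the average of the updates, and OTA-FL lets the wireless channel form this average [2]. Since the clients usually run on batteries, the energy they radiate is a main cost of the process.

Cell-free massive MIMO replaces the base station by many access points (APs) connected to a central processing unit (CPU). In its scalable form, each client is served by a small cluster of nearby APs [3]. Sifaou and Li [4] proposed to run OTA-FL on such a network with blind clients, that is, clients without current channel state information (CSI). They analyzed uncoded transmission with maximum ratio combining (MRC) and found in simulations that it needs less power than a cellular system. They raised the energy advantage of cell-free networks as a research question. To settle it, one must know the least energy with which each network can train a model by any method.

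We determine this energy for scalable cell-free networks. One might expect that blind clients cannot combine coherently, so that each must overcome the receiver noise alone. This is false once the downlink, which FL needs anyway, also reports past channels. The reports say nothing about future fading, yet they recover the square root of the coherent combining gain. No protocol recovers more.

Blind aggregation at a multi-antenna base station was studied in [5], and non-coherent schemes that need no CSI at either end are developed in [6], [7]. For cell-free networks, linear transceivers are optimized in [8], and uplink powers are optimized for energy and latency in [9]. Retransmissions with power control are used in [10] to remove aggregation bias. These works each treat a given family of schemes. Lower bounds for arbitrary codes appear in [11], [12], for a single receiver and a channel without fading. We are not aware of a bound of this kind for cell-free networks.

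Several of our ingredients are known. Maddah-Ali and Tse [13] showed that outdated CSI increases the degrees of freedom of broadcast channels; our use of it concerns energy and rests on the classical gambler's doubling strategy. Our digital link follows Gallager and Nakiboğlu [14], and quantizing gradient differences follows [15]. The lower bound uses noise splitting as in [12], the divergence bound of [16], and the Fisher information method of [11], [17].

Our contributions are the following:

- We propose an aggregation scheme for blind clients that combines a truncated doubling strategy with digital transmission by the few clients that lose. At accuracy $1/N$, it saves a factor of order $\sqrt{N/L}$ over every uncoded scheme and every orthogonal-access scheme.
- We prove a matching lower bound for arbitrary interactive protocols and every path-loss exponent $\alpha>2$. The two bounds give the whole energy–accuracy tradeoff, with no logarithmic gap.
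- At fixed load, we determine the order of the energy advantage of cell-free over cellular massive MIMO when both are operated optimally.

Vectors and matrices are written in bold, and logarithms are natural. For a random vector, $\|\mathbf x\|_{L^2}=(\mathbb E\|\mathbf x\|^2)^{1/2}$. The floor $\lfloor\cdot\rfloor$ acts entrywise, and $\mathrm{round}(x)=\lfloor x+1/2\rfloor$. The gamma law with shape $w$ and unit scale is $\mathrm{Gamma}(w)$, and $\mathrm{KL}$ is the Kullback–Leibler divergence. Positive constants $c,C$ may change from line to line.

Section II gives the system model and Section III the proposed scheme. Section IV states the main theorem. Section V compares it with existing schemes and with cellular massive MIMO, and Section VI concludes. The proofs are in the appendices.

## II. System Model

### A. Federated learning

Client $n\in\{1,\dots,N\}$ holds a loss function $F_n:\mathbb R^d\to\mathbb R$, determined by its local dataset. The CPU seeks the minimizer $\boldsymbol\theta^*$ of
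$$F(\boldsymbol\theta)=\frac1N\sum_{n=1}^NF_n(\boldsymbol\theta).$$
The datasets may differ arbitrarily, and local computation is unrestricted. We also consider the *aggregation* problem, in which client $n$ holds $\mathbf x_n\in\mathbb R^d$ and the CPU seeks $\bar{\mathbf x}=\frac1N\sum_n\mathbf x_n$.

### B. Cell-free massive MIMO

Each client has one antenna. There are $L\le N$ APs with $M$ antennas each, and $\nu=N/L$ is the *load*. In channel use $\tau$, client $n$ sends $s_n(\tau)\in\mathbb C$ and AP $\ell$ receives
$$\mathbf y_\ell(\tau)=\sum_{n=1}^N\mathbf h_{n,\ell}(\tau)s_n(\tau)+\mathbf z_\ell(\tau).\tag{1}$$
The channels $\mathbf h_{n,\ell}(\tau)\sim\mathcal{CN}(\mathbf 0,\mathbf R_{n,\ell})$ and the noises $\mathbf z_\ell(\tau)\sim\mathcal{CN}(\mathbf 0,\sigma_z^2\mathbf I_M)$ are all independent. The correlation matrices are known to all parties.

AP $\ell$ serves a set $\mathcal S_\ell$ of clients and observes $\mathbf h_{n,\ell}(\tau)$ only for $n\in\mathcal S_\ell$. Each client has one master AP among those that serve it. The clients with master $\ell$ form the *group* $\mathcal G_\ell$. We fix $\beta>0$ such that $\operatorname{tr}\mathbf R_{n,\ell}\ge\beta$ whenever $n\in\mathcal G_\ell$.

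The observations of all APs form the *transcript*, which the CPU knows. As in [4], the downlink is error-free. A *protocol* uses the channel any finite number of times. The symbol $s_n(\tau)$ is any measurable function of the data of client $n$, private and public random coins, and the transcript before $\tau$. The output is a function of the transcript and the public coins. A protocol has *budget* $E$ if
$$\mathbb E\sum_\tau|s_n(\tau)|^2\le E$$
for every client and every admissible choice of data.

## III. Energy-Efficient OTA-FL Over Cell-free Massive MIMO

The groups transmit in turn, each to its master AP. By power control we may assume, here and in Appendix A, that $\sigma_z^2=1$ and $\operatorname{tr}\mathbf R_{n,\ell}=1$ for $n\in\mathcal G_\ell$. One unit of energy then costs a client at most $\sigma_z^2/\beta$.

The idea is easiest to see when the channel gains are random signs. A client holding $u$ sends $u$, then $2u$, then $4u$, and so on, and stops after its first positive gain. In the sum of all outputs, its coefficient is then exactly one, so the clients add up coherently. Suppose the game is cut after $K$ steps and the sum may contain noise of variance $v$. The game then costs energy of order $2^K/v$. A fraction $2^{-K}$ of the clients lose every step, and they send their values digitally at constant cost. The total $2^K/v+2^{-K}$ has minimum of order $v^{-1/2}$. We now give the scheme for Rayleigh fading.

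**Analog link.** One client repeats a real symbol $s$ three times. Let $\mathbf h,\mathbf y\in\mathbb C^{3M}$ be the stacked channels and outputs. The AP forms
$$\mathrm{Re}(\mathbf h^H\mathbf y)/\|\mathbf h\|^2=s+W,\qquad\mathbb EW=0,\quad\mathbb EW^4\le1,\tag{2}$$
where $W$ is independent of the past. Indeed, given $\mathbf h$, $W$ is Gaussian with variance $1/(2\|\mathbf h\|^2)$. Since $\|\mathbf h\|^2$ is a convex combination of $\mathrm{Gamma}(3)$ variables, Jensen's inequality gives $\mathbb E\|\mathbf h\|^{-4}\le1/2$ for every $M$.

**Digital link.** One client holds an integer $u$, and the CPU starts from $\hat u_0=0$. In step $i\ge1$, the client sends $2^{i/2}(u-\hat u_{i-1})$ over the analog link. From the output $y_i$, the CPU computes $\hat u_i=\hat u_{i-1}+\mathrm{round}(2^{-i/2}y_i)$ and feeds it back.

**Shared link.** Each client of a group repeats a real symbol $s_n$ in $M$ channel uses. The AP reads antenna $i$ in the $i$-th use, adds the readings, and keeps $\sqrt2$ times the real part. This gives
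$$y=\sum_ng_ns_n+\sqrt M\,W',\tag{3}$$
where the $g_n$ and $W'$ are independent standard Gaussians. Client $n$ learns $g_n$ afterwards.

**Summation of integers with noise variance $v$.** Each client of a group holds an integer $u_n$. If $v\le4$, all clients use the digital link. Otherwise choose the integer $K\ge1$ with $\sqrt v/2<2^K\le\sqrt v$. The shared link is used in $K$ levels of $m$ steps each, where $m$ is large. Put $\lambda_j=\lambda_0/(K-j+1)$, with $\lambda_0$ the absolute constant of Lemma 2.

Client $n$ keeps a residual $r_n$, initially $1$. It *enters* level $j$ if $|r_n|\ge2^{j-1}$ when that level begins. In a step $i$ of level $j$, its stake and update are
$$a_{n,i}=\begin{cases}\lambda_jr_n&\text{if it entered level $j$ and }|r_n|<2^j,\\0&\text{otherwise,}\end{cases}\qquad r_n\leftarrow r_n-a_{n,i}g_{n,i}.\tag{4}$$
The numbers $\bar a_i=\|a_{n,i}\|_{L^2}>0$ do not depend on $n$ or on the data. Let $S=\sum_i\bar a_i$ and $\omega_i=\sqrt{v\bar a_i/(MS)}$. In step $i$, client $n$ sends $a_{n,i}u_n/\omega_i$. In terms of the final residuals, the CPU obtains
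$$\sum_i\omega_iy_i=\sum_n(1-r_n)u_n+Z,\qquad Z\sim\mathcal N(0,v).\tag{5}$$
A client is *unlucky* if $|r_n|\ge2^K$. Each unlucky client sends $u_n$ over the digital link, and the CPU adds $r_n\hat u_n$ to (5).

**Aggregation with accuracy $\epsilon$.** If $\epsilon\ge1/L$, each client sends the entries of $\sqrt{d/(N\epsilon)}\,\mathbf x_n$ over the analog link, and the CPU rescales and averages. If $\epsilon<1/L$, each client writes
$$\sqrt d\,\mathbf x_n=\sum_{j\ge0}2^{-j}\mathbf u_{n,j},\qquad\mathbf u_{n,0}\in\mathbb Z^d,\quad\mathbf u_{n,j}\in\{0,1\}^d\ \ (j\ge1).\tag{6}$$
For $j$ up to a large depth, each group sums every entry of digit $j$ with noise variance $v_j=2^j\epsilon N^2/(8L)$. The CPU combines the sums with weights $2^{-j}/(N\sqrt d)$.

**Learning.** Suppose the losses are $\mu$-strongly convex and $\mathcal L$-smooth. Put $Q=\mathcal L/\mu$, $q=1-1/(2Q)$ and $\epsilon_1=L/N^2$. Start from $\boldsymbol\theta(0)=\mathbf 0$. In round $t$, client $n$ computes $\boldsymbol\Delta_n(t)=\nabla F_n(\boldsymbol\theta(t))/\mathcal L$. The CPU estimates the average of these vectors by $\hat{\boldsymbol\Delta}(t)$ and sets $\boldsymbol\theta(t+1)=\boldsymbol\theta(t)-\hat{\boldsymbol\Delta}(t)$.

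- In an *early* round, $q^{2t}\ge\epsilon_1$. The vectors $\boldsymbol\Delta_n(t)/(4Q)$ are aggregated with accuracy $q^{2t}/(16Q^2)$, and the result is rescaled.
- In a *late* round, $G_t=q^t/\sqrt{\epsilon_1}<1$. Client $n$ keeps a vector $\mathbf p_n$, initially $\mathbf 0$, of which the CPU keeps a copy. The client sends $\mathbf u=\lfloor\sqrt d(\boldsymbol\Delta_n(t)-\mathbf p_n)/G_t\rfloor$ over the digital link and adds $G_t\mathbf u/\sqrt d$ to $\mathbf p_n$. The vectors $(\boldsymbol\Delta_n(t)-\mathbf p_n)/G_t$ are then aggregated with accuracy $\epsilon_1/4$. The CPU rescales the result and adds the average of its copies.

## IV. Energy Analysis

### A. Preliminaries

**Assumption 1.** Every $F_n$ is $\mu$-strongly convex and $\mathcal L$-smooth, and its minimizer has norm at most $1$.

Let $E_{\rm FL}(\epsilon)$ be the infimum of the budgets of protocols that achieve
$$\mathbb EF(\hat{\boldsymbol\theta})-F(\boldsymbol\theta^*)\le\mu\epsilon/2$$
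for all such losses. Let $E_{\rm agg}(\epsilon)$ be the infimum of the budgets that achieve $\mathbb E\|\hat{\mathbf x}-\bar{\mathbf x}\|^2\le\epsilon$ whenever all $\|\mathbf x_n\|\le1$. The losses $F_n(\boldsymbol\theta)=\frac\mu2\|\boldsymbol\theta-\mathbf x_n\|^2$ show that $E_{\rm agg}\le E_{\rm FL}$.

For the lower bound, the APs lie in the plane at mutual distances at least $1$. Let $\delta_{j\ell}$ be one plus the distance between APs $j$ and $\ell$.

**Assumption 2.** There are $\alpha>2$ and $b\ge1$ such that every group $\mathcal G_j$ contains at least $\nu/b$ *ordinary* clients. An ordinary client $n\in\mathcal G_j$ satisfies, for every $\ell$:

(i) $\operatorname{tr}\mathbf R_{n,\ell}\le b\beta\,\delta_{j\ell}^{-\alpha}$;

(ii) if $\delta_{j\ell}>b$, then $n\notin\mathcal S_\ell$ and $\lambda_{\max}(\mathbf R_{n,\ell})\le b\,\lambda_{\min}(\mathbf R_{n,\ell})$.

Condition (ii) is not required when $\alpha>4$.

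The first part of (ii) is the user-centric clustering of [3]. Spatial correlation is unrestricted on the nearby links. An example is a square grid of APs with evenly spread clients, power-law path loss, uncorrelated antennas and clusters of bounded radius. There, every client that is not very close to an AP is ordinary.

### B. Main result

Define
$$\Phi(\epsilon)=\log\left(1+\frac1{N\epsilon+N\sqrt{\epsilon/L}}\right).$$

**Theorem 1.** *Under Assumptions 1 and 2, for all $d\ge1$, $N\ge L\ge1$ and $0<\epsilon\le\epsilon_0$,*
$$c\,\frac{d\sigma_z^2}\beta\,\Phi(\epsilon)\le E_{\rm agg}(\epsilon)\le E_{\rm FL}(\epsilon)\le C\,\frac{d\sigma_z^2}\beta\,\Phi(\epsilon).$$
*Here $c>0$ and $\epsilon_0\in(0,1]$ depend only on $M,\alpha,b$, and $C$ depends only on $M$ and $Q$. The upper bound does not need Assumption 2.*

The two bounds are proved in Appendices A and B. The theorem has three regimes.

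| Accuracy | Order of $\Phi(\epsilon)$ | Attained by |
|---|---|---|
| $\epsilon\ge1/L$ | $1/(N\epsilon)$ | uncoded transmission |
| $L/N^2\le\epsilon\le1/L$ | $\sqrt{L/\epsilon}\,/N$ | doubling |
| $\epsilon\le L/N^2$ | $1+\log\big(L/(N^2\epsilon)\big)$ | digital leading digits, then doubling |

The accuracy $\epsilon=1/N$ is the order of the sampling error in an average of $N$ independent updates. At this accuracy, the minimum energy per client is of order $d\sigma_z^2/(\beta\sqrt\nu)$. On a channel without fading, uncoded transmission by a group of $\nu$ clients would give a factor $\nu$ in place of $\sqrt\nu$. Blind clients therefore obtain exactly the square root of that gain. The theorem also shows that, for fixed $Q$, all of training costs only a constant times one aggregation at the final accuracy.

**Remark 1.** The theorem counts expected uplink energy, for worst-case data. It does not limit the number of channel uses, and it does not charge for the downlink or for pilots. The constants are not optimized, so the gain is a scaling statement for large loads.

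**Remark 2.** The lower bound remains valid if each AP sees its served channels with independent additive errors, as in the analysis of [4], because the CPU can add such errors itself. The upper bound assumes exact CSI at the master AP.

## V. Comparisons

### A. Comparison with existing schemes

An aggregation protocol is *uncoded* if $s_n(\tau)=\mathbf a_n(\tau)^T\mathbf x_n$, where $\mathbf a_n(\tau)\in\mathbb C^d$ depends only on coins and past channels. This class contains the aggregation schemes of [4], [5], with any power control, repetition and receiver. A protocol uses *orthogonal access* if at most one client per group transmits in each channel use, according to a schedule determined by the past transcript and the public coins. Its codes are arbitrary.

**Proposition 1.** *Under Assumption 2, there are $c,\epsilon_0>0$, depending only on $M,\alpha,b$, such that aggregation with accuracy $\epsilon\le\epsilon_0$ requires*
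$$E\ge c\,\frac{d\sigma_z^2}{\beta N\epsilon}\quad\text{for uncoded protocols},\qquad E\ge c\,\frac{d\sigma_z^2}\beta\log\Big(1+\frac1{N\epsilon}\Big)\quad\text{for orthogonal access}.$$

At $\epsilon=1/N$, both classes lose a factor of order $\sqrt\nu$. In particular, replacing MRC by a better receiver cannot close the gap.

### B. Comparison with cellular massive MIMO

Now place all $LM$ antennas at one base station that knows all channels. In a service area of size proportional to $L$, a typical client is at distance of order $\sqrt L$ from it. We accordingly assume correlation matrices $\frac{c_n}{LM}\mathbf I_{LM}$ and put $\beta_{\rm c}=\beta L^{1-\alpha/2}$. We require $c_n\ge\beta_{\rm c}/b$ for all clients, and $c_n\le b\beta_{\rm c}$ for at least $N/b$ of them. Let $E_{\rm FL}^{\rm cell}(\epsilon)$ be the minimum budget in this system.

**Corollary 1.** *Under these assumptions and those of Theorem 1, there are $c,C,\epsilon_0>0$, depending only on $M,\alpha,b,Q$, such that for $\epsilon\le\epsilon_0$,*
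$$\frac c\nu\,L^{\alpha/2-1}\le\frac{E_{\rm FL}^{\rm cell}(\epsilon)}{E_{\rm FL}(\epsilon)}\le C\sqrt\nu\,L^{\alpha/2-1}.$$

In the regime of [4], $N$ and $L$ grow at bounded load. The cell-free advantage is then $\Theta(L^{\alpha/2-1})$, uniformly in the accuracy. Proposition 1 and Corollary 1 are proved in Appendix C.

## VI. Conclusion

We have determined, up to constants, the minimum energy of strongly convex FL over scalable cell-free massive MIMO with blind clients. Outdated channel feedback gives a gain equal to the square root of the load, and no protocol does better. At bounded load, the advantage over cellular massive MIMO grows as $L^{\alpha/2-1}$. Three questions remain open: the sharp dependence on $M$, which includes heavily loaded cellular systems; the tradeoff when pilots and latency are charged; and the corresponding limit for independent, identically distributed data.

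## Appendix A: Proof of the Upper Bound in Theorem 1

**Lemma 1.** *After $i\ge1$ steps of the digital link, the error $\hat u_i-u$ is independent of everything that preceded the link and has second moment at most $16\cdot4^{-i}$. The expected energy is at most $6u^2+96$ for any number of steps.*

*Proof.* By (2), $\hat u_i-u=\mathrm{round}(2^{-i/2}W_i)$. The inequality $|\mathrm{round}(x)|\le4x^2$ gives the moment bound. The expected energy is therefore at most
$$3\Big(2u^2+\sum_{i\ge1}2^{i+1}\cdot16\cdot4^{-i}\Big)=6u^2+96.\qquad\blacksquare$$

**Lemma 2.** *There are absolute constants $\lambda_0\in(0,1)$ and $C$ such that, for all $K$ and $m$, the final residual $r$ in (4) and the sum $S$ satisfy*
$$\Pr(|r|\ge2^K)\le C2^{-K},\qquad S\le C2^{K/2}.$$
*For fixed $K$, $\mathbb E\{r^2\mathbf 1(|r|<2^K)\}\to0$ as $m\to\infty$.*

*Proof.* There is a constant $C_0$ such that, for all real $x$,
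$$|1-x|^{1/2}\le1-\frac x2-\frac{x^2}8-\frac{x^3}{16}+C_0x^4.$$
For $|x|\le1/2$ this is Taylor's theorem, and for $|x|>1/2$ all other terms are $O(x^4)$. Also $|1-x|=1-x+2(x-1)_+$ and $(x-1)_+\le x^4\mathbf 1(x>0)$. Hence, for a standard Gaussian $g$ and all $0<\lambda\le\lambda_0$ with $\lambda_0$ small enough,
$$\mathbb E|1-\lambda g|^{1/2}\le1-\frac{\lambda^2}{16},\qquad\mathbb E|1-\lambda g|\le1+3\lambda^4.\tag{7}$$

Let $A_j=\mathbb E\{|r|\mathbf 1(|r|\ge2^j)\}$, evaluated at the end of level $j$, with $A_0=1$. Fix $j$ and put $\eta_j=1-\lambda_j^2/16$. Let $r^{(i)}$ be the residual after $i$ steps of this level. Let $I_i$ indicate that the client entered the level and $|r^{(i)}|<2^j$.

If $I_i=1$, the next step multiplies the residual by $1-\lambda_jg$. If $I_i=0$, then $I_{i+1}=0$. On entering, $|r^{(0)}|^{1/2}\le2^{(1-j)/2}|r^{(0)}|$. The first bound in (7) thus gives
$$\mathbb E\{|r^{(i)}|^{1/2}I_i\}\le2^{(1-j)/2}A_{j-1}\eta_j^i.$$
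Since $|r^{(i)}|<2^j$ when $I_i=1$, it follows that
$$\mathbb E\{|r^{(i)}|^pI_i\}\le\sqrt2\,2^{j(p-1)}A_{j-1}\eta_j^i,\qquad p=1,2.\tag{8}$$

By the second bound in (7), step $i+1$ increases $\mathbb E\{|r|\mathbf 1(\text{entered})\}$ by at most $3\lambda_j^4\mathbb E\{|r^{(i)}|I_i\}$. A client that did not enter contributes nothing to $A_j$. Summing (8) with $p=1$ yields
$$A_j\le(1+68\lambda_j^2)A_{j-1}.$$
As $\sum_j\lambda_j^2\le2\lambda_0^2$, all $A_j$ are at most an absolute constant. Markov's inequality gives the first claim.

Next, (8) with $p=2$ gives
$$S\le C\sum_{j=1}^K\lambda_j2^{j/2}\sum_{i\ge0}\eta_j^{i/2}\le C\sum_{j=1}^K\frac{2^{j/2}}{\lambda_j}\le C2^{K/2}\sum_{i\ge0}(i+1)2^{-i/2},$$
which is the second claim.

Finally, a client that is not unlucky has $I_m=1$ in the last level it entered, and its residual does not change afterwards. By (8),
$$\mathbb E\{r^2\mathbf 1(|r|<2^K)\}\le C\sum_{j=1}^K2^j\eta_j^m\to0.\qquad\blacksquare$$

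**Lemma 3.** *Let $0<\epsilon\le1$. Let the possibly random inputs be determined before the aggregation starts, with $\|\mathbf x_n\|_{L^2}\le1$. The parameters can be chosen, independently of the inputs, so that $\mathbb E\|\hat{\mathbf x}-\bar{\mathbf x}\|^2\le\epsilon$ and each client spends expected energy at most $Cd\,\Phi(\epsilon)$.*

*Proof.* Suppose $\epsilon\ge1/L$. By (2), the mean squared error is at most $\epsilon$, and the energy is at most $3d/(N\epsilon)$. Since $N\epsilon\ge1$, we have $\Phi(\epsilon)\ge\log(1+1/(2N\epsilon))\ge1/(4N\epsilon)$, which settles this case.

Now consider one summation of integers with $v>4$. The stakes are independent of the inputs. Given $u_n$, the shared link therefore costs
$$Mu_n^2\sum_i\frac{\bar a_i^2}{\omega_i^2}=\frac{M^2S^2u_n^2}v\le\frac{C2^Ku_n^2}v.$$
By Lemmas 1 and 2, the digital link costs at most $C2^{-K}(1+u_n^2)$. Including the case $v\le4$, a summation costs at most
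$$C\min\{1,v^{-1/2}\}(1+u_n^2).\tag{9}$$
Apart from $Z$, its error is
$$\sum_{n\text{ unlucky}}r_n(\hat u_n-u_n)-\sum_{n\text{ not unlucky}}r_nu_n.$$
By Lemma 2, the second sum tends to zero in $L^2$ as $m$ grows. Since $\mathbb Er_n^2=1+\sum_i\bar a_i^2<\infty$, Lemma 1 shows that the first sum tends to zero as the digital links are lengthened. The same holds for the error when $v\le4$. Neither choice affects (9).

Suppose $\epsilon<1/L$. The terms $Z$ of the different summations are independent. They contribute at most $\frac L{N^2}\sum_j4^{-j}v_j=\epsilon/4$ to the mean squared error. Choose the depth in (6), $m$ and the lengths of the digital links so that all remaining errors together have $L^2$ norm at most $\sqrt\epsilon/2$. This gives accuracy $\epsilon$.

Every digit satisfies $\mathbb E\|\mathbf u_{n,j}\|^2\le4d$. By (9), the energy is at most
$$Cd\sum_{j\ge0}\min\{1,(2^jv_0)^{-1/2}\}\le Cd\log(1+v_0^{-1/2})\le Cd\,\Phi(\epsilon).$$
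The last step uses $N\epsilon\le N\sqrt{\epsilon/L}=\sqrt{8v_0}$. $\blacksquare$

We now analyze the learning algorithm. It stops at the first $T$ with $4Q^3q^{2T}\le\epsilon$. The digital links are made long enough that the CPU's copy of each $\mathbf p_n$ always has $L^2$ error at most $q^T/2$. We show by induction that
$$\|\boldsymbol\theta(t)-\boldsymbol\theta^*\|_{L^2}\le2Qq^t.\tag{10}$$

For $t=0$, this follows from $\|\boldsymbol\theta^*\|\le\|\nabla F(\mathbf 0)\|/\mu\le Q$. If (10) holds up to $t$, smoothness and $q\ge1/2$ give
$$\|\boldsymbol\Delta_n(t)\|_{L^2}\le4Q,\qquad\|\boldsymbol\Delta_n(t)-\boldsymbol\Delta_n(t-1)\|_{L^2}\le8Qq^t\quad(t\ge1).\tag{11}$$
In a late round, $\|\boldsymbol\Delta_n(t)-\mathbf p_n\|\le G_t$ after the update of $\mathbf p_n$. Lemma 3 thus applies in both kinds of round, and $\hat{\boldsymbol\Delta}(t)$ has $L^2$ error at most $q^t$. The map $\boldsymbol\theta\mapsto\boldsymbol\theta-\nabla F(\boldsymbol\theta)/\mathcal L$ is a contraction with factor $1-1/Q$, so
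$$\|\boldsymbol\theta(t+1)-\boldsymbol\theta^*\|_{L^2}\le(1-1/Q)2Qq^t+q^t=2Qq^{t+1}.$$
This proves (10). By smoothness, the final expected excess loss is at most $2\mathcal LQ^2q^{2T}\le\mu\epsilon/2$.

It remains to add the energies. The function $\Phi$ is decreasing, and $\Phi(\epsilon/A)\le A\Phi(\epsilon)$ for $A\ge1$. Hence $\Phi(q^{2t})\le C\Phi(\epsilon)$ for all $t<T$.

An early round costs at most $Cd\,\psi_t$, where $\psi_t=1/(Nq^{2t}+Nq^t/\sqrt L)$. In these rounds $\psi_t\le1$, so $\psi_t\le2\Phi(q^{2t})$. Since $\psi_t\le q\psi_{t+1}$, the early rounds cost at most $Cd\,\Phi(\epsilon)$ in total.

At the start of a late round, $\|\boldsymbol\Delta_n(t)-\mathbf p_n\|_{L^2}\le CG_t$. In the first late round, this follows from (11), $\mathbf p_n=\mathbf 0$ and $G_t\ge q$. In later ones, (11) bounds the norm by $G_{t-1}+8Qq^t\le CG_t$. By Lemmas 1 and 3, each late round therefore costs at most $Cd$. If there are late rounds, put $\epsilon'=q^{2(T-1)}<\epsilon_1\le1/L$. Their number is at most
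$$1+C\log\frac{\epsilon_1}{\epsilon'}\le C\log\Big(1+\frac12\sqrt{\epsilon_1/\epsilon'}\Big)\le C\Phi(\epsilon')\le C\Phi(\epsilon).$$
The total is at most $Cd\,\Phi(\epsilon)$ units, which proves the upper bound. $\blacksquare$

## Appendix B: Proof of the Lower Bound in Theorem 1

Fix an aggregation protocol with accuracy $\epsilon$ and budget $E$, and put $\rho=\beta E/(d\sigma_z^2)$. After rescaling, we may take $\sigma_z^2=\beta=1$.

Choose $J$ disjoint *teams* $\mathcal T_1,\dots,\mathcal T_J$ of $k$ clients each. Give every member of team $j$ the same input $\mathbf U_j/\sqrt d$, with $\mathbf U_j\in[-1,1]^d$, and give all other clients zero. Write $\mathbf U=(\mathbf U_1,\dots,\mathbf U_J)$. We say that the protocol *decouples with information $\chi$* if a random object $\Omega$ can be generated from $\mathbf U$ so that:

(a) a function of $\Omega$ has, for every value of $\mathbf U$, the law of the protocol's output;

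(b) given $\mathbf U$, the density of $\Omega$ with respect to a fixed measure has the form $\prod_j\Lambda_j(\mathbf U_j,\Omega)$;

(c) $I(\mathbf U;\Omega)\le Jd\chi$ for every law of $\mathbf U$.

By (b), team inputs that are independent remain independent given $\Omega$.

**Lemma 4.** *Let $J=L$, and let $\mathcal T_j$ consist of $k$ ordinary clients of $\mathcal G_j$. Then the protocol decouples with information $\chi=C_1k\rho$, where $C_1$ depends only on $M,\alpha,b$.*

*Proof.* We simulate (1) exactly from separate reports of the teams. For nearby APs we split the variance of the noise. For distant APs we split the degrees of freedom of its chi-square law.

*Step 1: Shares.* If $\alpha\le4$, call $(j,\ell)$ *near* when $\delta_{j\ell}\le b$ and *far* otherwise, and put $w_{j\ell}=c_0\delta_{j\ell}^{-3}$. If $\alpha>4$, call all pairs near and put $w_{j\ell}=c_0\delta_{j\ell}^{-\alpha/2}$. Since the APs are separated, $\sum_j\delta_{j\ell}^{-\eta}$ is bounded by a constant for each $\eta>2$. We can therefore choose $c_0>0$ so that $\sum_jw_{j\ell}\le1/2$ for every $\ell$.

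The positive definite matrices with unit trace and condition number at most $b$ form a compact set. Cover it by finitely many simplices with positive definite vertices, and diagonalize the vertices. This gives unit vectors $\mathbf v_1,\dots,\mathbf v_D$, with $D$ depending only on $M,b$, such that for every far pair $(j,\ell)$ and every $n\in\mathcal T_j$,
$$\mathbf R_{n,\ell}=\sum_{i=1}^D\gamma_{n\ell i}\mathbf v_i\mathbf v_i^H,\qquad\gamma_{n\ell i}\ge0,\qquad\sum_i\gamma_{n\ell i}=\operatorname{tr}\mathbf R_{n,\ell}.$$

*Step 2: Reports.* Put all private and public coins into $\Omega$. Given the past of $\Omega$, the symbols of team $j$ are functions of $\mathbf U_j$, and the symbols of clients outside the teams are known. In each channel use, first draw independent unit exponentials $\xi_{\ell i}$ and append them to $\Omega$. Then append the following reports, generated independently given the symbols and the $\xi_{\ell i}$.

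- For a near pair, team $j$ reports fresh channels $(\mathbf h_{n,\ell})_{n\in\mathcal T_j}$ and the vector $\sum_{n\in\mathcal T_j}\mathbf h_{n,\ell}s_n+\mathbf z_{j\ell}$, where $\mathbf z_{j\ell}\sim\mathcal{CN}(\mathbf 0,w_{j\ell}\mathbf I_M)$.
- For a far pair and each $i\le D$, let $V_{j\ell i}=\sum_{n\in\mathcal T_j}\gamma_{n\ell i}|s_n|^2$. Team $j$ privately draws a Poisson variable $P$ with mean $2D\xi_{\ell i}V_{j\ell i}$ and reports a $\mathrm{Gamma}(w_{j\ell}+P)$ variable.

*Step 3: Simulation.* Fix $\ell$ and $i$, and let $V=\sum_{j\text{ far}}V_{j\ell i}$. Add the far reports and an independent $\mathrm{Gamma}(1-\sum_{j\text{ far}}w_{j\ell})$ variable, and call the sum $\Gamma_i$. By the additivity of gamma and Poisson laws, for $x\ge0$,
$$\mathbb Ee^{-x\Gamma_i}=\frac1{1+x}\,\mathbb E\exp\Big(-2D\xi_{\ell i}V\frac x{1+x}\Big)=\frac1{1+(1+2DV)x}.$$
Thus $\Gamma_i$ is exponential with mean $1+2DV$. Multiplying $\sqrt{\Gamma_i/(2D)}$ by a uniform phase gives $\zeta_i\sim\mathcal{CN}(0,V+\frac1{2D})$, independently over $i$ and $\ell$. Hence $\sum_i\zeta_i\mathbf v_i$ is Gaussian with covariance
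$$\sum_{j\text{ far}}\sum_{n\in\mathcal T_j}|s_n|^2\mathbf R_{n,\ell}+\frac1{2D}\sum_i\mathbf v_i\mathbf v_i^H.$$
The first term is the covariance of the far teams' signal at AP $\ell$. By Assumption 2(ii), the corresponding channels are not in the transcript.

To this vector add the near report vectors and the signals of the clients outside the teams, with freshly drawn channels. The noise included so far has covariance
$$\sum_{j\text{ near}}w_{j\ell}\mathbf I_M+\frac1{2D}\sum_i\mathbf v_i\mathbf v_i^H\preceq\mathbf I_M.$$
Add independent Gaussian noise to bring it to $\mathbf I_M$. The resulting vectors and the served channels have exactly the joint law prescribed by (1). Append them to $\Omega$ and let the protocol continue from them. This proves (a).

As the fixed measure in (b), take the law of $\Omega$ when all reports are drawn as if the team symbols were zero. Only the reports contribute to the density, and those of team $j$ depend on $\mathbf U$ only through $\mathbf U_j$. This proves (b).

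*Step 4: Information.* We bound the divergence of each report from its law under zero symbols. For a near report it equals
$$\frac1{w_{j\ell}}\mathbb E\Big\|\sum_{n\in\mathcal T_j}\mathbf h_{n,\ell}s_n\Big\|^2=\frac1{w_{j\ell}}\sum_{n\in\mathcal T_j}|s_n|^2\operatorname{tr}\mathbf R_{n,\ell}.\tag{12}$$
There are no cross terms, because the symbols are chosen before the channels are drawn.

For $0<w\le1$ and an integer $p\ge1$, let $X\sim\mathrm{Gamma}(w+p)$. Using $\mathbb E\log X\le\log(p+1)$ and $(p+1)^p\le e^pp!$, we get
$$\begin{aligned}\mathrm{KL}\big(\mathrm{Gamma}(w+p)\,\|\,\mathrm{Gamma}(w)\big)&=p\,\mathbb E\log X-\log\prod_{i=0}^{p-1}(w+i)\\&\le\log\frac{(p+1)^p}{w\,(p-1)!}\le p\Big(2+\log\frac1w\Big).\end{aligned}$$
The final bound also holds for $p=0$. Average over $P$, using convexity of the divergence, and then over $\xi_{\ell i}$. The $D$ reports of a far pair together contribute at most
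$$2D\Big(2+\log\frac1{w_{j\ell}}\Big)\sum_{n\in\mathcal T_j}|s_n|^2\operatorname{tr}\mathbf R_{n,\ell}.\tag{13}$$

Sum (12) and (13) over $\ell$ using Assumption 2(i). If $\alpha\le4$, each team has boundedly many near APs, and $\sum_\ell\delta_{j\ell}^{-\alpha}(1+\log\delta_{j\ell})\le C$. If $\alpha>4$, then $\sum_\ell\delta_{j\ell}^{-\alpha/2}\le C$. In both cases, team $j$ contributes at most $C_1\sum_{n\in\mathcal T_j}|s_n|^2$.

Mutual information is at most the expected divergence from any law that does not depend on $\mathbf U$. The chain rule over channel uses therefore gives $I(\mathbf U;\Omega)\le C_1LkE=Ld\,C_1k\rho$, which is (c). $\blacksquare$

We use the van Trees inequality [18] in the following form. In a regular parametric model with $\boldsymbol\vartheta\in[-B,B]^d$ and Fisher information matrix $\boldsymbol{\mathcal I}(\boldsymbol\vartheta)$, every estimator satisfies
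$$\sup_{\boldsymbol\vartheta}\mathbb E\|\hat{\boldsymbol\vartheta}-\boldsymbol\vartheta\|^2\ge\frac{d^2}{\sup_{\boldsymbol\vartheta}\operatorname{tr}\boldsymbol{\mathcal I}(\boldsymbol\vartheta)+\pi^2d/B^2}.\tag{14}$$
We apply it only to finite mixtures with positive polynomial weights and to Gaussian linear models, which are regular.

**Lemma 5.** *If a protocol with accuracy $\epsilon$ decouples with information $\chi$, then*
$$\epsilon\ge\frac1{500}\Big(\frac{kJ}N\Big)^2\frac{e^{-2\chi}}{1+J\chi}.\tag{15}$$

*Proof.* Let $\bar{\mathbf U}=\frac1J\sum_j\mathbf U_j$ and $\tilde\epsilon=\epsilon\,(N/(kJ))^2$. The rescaled output estimates $\bar{\mathbf U}$ with mean squared error at most $d\tilde\epsilon$. Whenever the entries $U_{ji}$ are independent, (c) gives
$$\sum_{j,i}I(U_{ji};\Omega)\le Jd\chi.\tag{16}$$

First let the entries be independent and uniform on $[-1,1]$. The Gaussian law maximizes entropy for a given variance, so
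$$\mathbb E\operatorname{var}(U_{ji}\mid\Omega)\ge\frac2{\pi e}e^{-2I(U_{ji};\Omega)}.$$
By (b), the conditional variances add over $j$. Jensen's inequality and (16) yield
$$\tilde\epsilon\ge\frac1{dJ^2}\sum_{j,i}\mathbb E\operatorname{var}(U_{ji}\mid\Omega)\ge\frac{e^{-2\chi}}{5J}.\tag{17}$$

Next let the $U_{ji}$ be independent signs with means $\vartheta_i\in[-1/2,1/2]$. The score of $\Omega$ for $\vartheta_i$ is
$$\frac1{1-\vartheta_i^2}\sum_j\big(\mathbb E\{U_{ji}\mid\Omega\}-\vartheta_i\big).$$
Its terms are uncorrelated. Indeed, by (b), the expected product of terms $j\ne j'$ equals $\mathbb E(U_{ji}-\vartheta_i)(U_{j'i}-\vartheta_i)=0$. By Pinsker's inequality, term $j$ has second moment at most $2I(U_{ji};\Omega)$. Hence (16) gives $\operatorname{tr}\boldsymbol{\mathcal I}\le4Jd\chi$.

Since $\mathbb E\|\bar{\mathbf U}-\boldsymbol\vartheta\|^2\le d/J$, inequalities (14) and (17) imply
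$$\frac1{4J\chi+4\pi^2}\le2\tilde\epsilon+\frac2J\le12e^{2\chi}\tilde\epsilon.$$
As $48\pi^2<500$, this proves (15). $\blacksquare$

To finish, let $k_0=\lceil\nu/b\rceil$, so that $N/b\le k_0L\le N$. Lemmas 4 and 5 apply with $J=L$ and any $k\le k_0$. Put $x=\sqrt L/(N\sqrt\epsilon)$, and note that $\Phi(\epsilon)\le\min\{\log(1+x),1/(N\epsilon)\}$ and $1+L\chi\le Le^\chi$.

- If $\rho\ge1$, take $k=1$. Then (15) gives $x^2\le500e^{3C_1\rho}$, so $\log(1+x)\le C\rho$.
- If $1/k_0\le\rho<1$, take $k=\lceil1/\rho\rceil$. Then $\chi\le2C_1$, and (15) gives $x\le C\rho$.
- If $\rho<1/k_0$, take $k=k_0$. Then $\chi\le C_1$, and (15) gives $\epsilon\ge c_1/(1+N\rho)$ for a constant $c_1\in(0,1]$. For $\epsilon\le c_1/2$, this implies $1/(N\epsilon)\le2\rho/c_1$.

In every case $\rho\ge c\,\Phi(\epsilon)$, which is the lower bound. $\blacksquare$

## Appendix C: Proofs of Proposition 1 and Corollary 1

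We first record a consequence of (15). If $k=1$, $J\ge N/b$ and $\epsilon$ is below a constant depending on $b$, then
$$\chi\ge c\log\Big(1+\frac1{N\epsilon}\Big).\tag{18}$$
For $\chi\ge1$, this follows from $1/(N\epsilon)\le Ce^{3\chi}$. For $\chi<1$, it follows from $\epsilon\ge c/(1+N\chi)$.

*Orthogonal access.* Give separate inputs to $k_0$ ordinary clients of each group, and form the reports of each group as in Lemma 4. In any channel use, these reports depend only on the input of the scheduled client. The density in (b) therefore factorizes over individual clients. The protocol decouples with $k=1$, $J=k_0L$ and $\chi=C_1\rho$, and (18) gives the claim.

*Uncoded protocols.* Give all ordinary clients the input $\boldsymbol\vartheta\in[-d^{-1/2},d^{-1/2}]^d$ and the others zero. Reveal all channels and coins to the CPU. The model is then Gaussian and linear in $\boldsymbol\vartheta$. Since $\mathbf a_n(\tau)$ is independent of the current channels,
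$$\operatorname{tr}\boldsymbol{\mathcal I}=\frac2{\sigma_z^2}\sum_{n\text{ ordinary}}\sum_\ell\operatorname{tr}\mathbf R_{n,\ell}\sum_\tau\mathbb E\|\mathbf a_n(\tau)\|^2.$$
Applying the budget to each of the $d$ coordinate vectors gives $\sum_\tau\mathbb E\|\mathbf a_n(\tau)\|^2\le dE$. Thus $\operatorname{tr}\boldsymbol{\mathcal I}\le CNd^2\rho$. At least $N/b$ clients are ordinary, so (14) gives $b^2\epsilon\ge1/(CN\rho+\pi^2)$. For small $\epsilon$, this is the claimed bound. $\blacksquare$

*Cellular lower bound.* Take $J=\lceil N/b\rceil$ clients with $c_n\le b\beta_{\rm c}$ as teams of size one. Their channel matrix is $\mathbf H\operatorname{diag}(\sqrt{c_n/(LM)})$, where $\mathbf H$ is an $LM\times J$ standard complex Gaussian matrix. Its operator norm satisfies $\mathbb E\|\mathbf H\|^2\le C(LM+J)$ [19, Sec. 4.4].

In each channel use, append $\mathbf H$ to $\Omega$. Client $n$ reports $\sqrt{c_n/(LM)}\,s_n$ plus independent $\mathcal{CN}(0,\sigma_z^2/\|\mathbf H\|^2)$ noise. Multiply the vector of reports by $\mathbf H$, add the signals of the other clients, and add noise with covariance $\sigma_z^2(\mathbf I-\mathbf H\mathbf H^H/\|\mathbf H\|^2)$. This simulates the base station exactly.

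The expected divergence of report $n$ is $c_n|s_n|^2\mathbb E\|\mathbf H\|^2/(LM\sigma_z^2)$. As in Lemma 4, the protocol decouples with $\chi=C\nu\beta_{\rm c}E/(d\sigma_z^2)$. By (18),
$$E_{\rm FL}^{\rm cell}(\epsilon)\ge\frac c\nu\,\frac{d\sigma_z^2}{\beta_{\rm c}}\log\Big(1+\frac1{N\epsilon}\Big).\tag{19}$$

*Cellular upper bound.* We have
$$\Phi(\epsilon)\le\log\Big(1+\frac1{N\epsilon}\Big)\le4\sqrt\nu\,\Phi(\epsilon).\tag{20}$$
To see the second inequality, put $y=N\epsilon$. Then use $y+\sqrt{\nu y}\le2\sqrt\nu\max\{y,\sqrt y\}$, concavity of the logarithm, and $\log(1+1/y)\le2\log(1+1/\sqrt y)$.

The bounds for the analog and digital links do not depend on the number of antennas. If $N\epsilon\ge1$, aggregate over the analog link as in Section III. Otherwise let $B$ be the least integer with $4^{-B}\le N\epsilon/4$. Send the digits $0,\dots,B$ of (6) over the digital link, and send the remainder, multiplied by $2^B$, over the analog link. The analog noise contributes at most $4^{-B}/N\le\epsilon/4$, and the digital errors can be made arbitrarily small.

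In both cases, aggregation costs at most $Cd\log(1+1/(N\epsilon))$ units. By (20) with $\nu=1$, this is the conclusion of Lemma 3 with $L$ replaced by $N$. The analysis of the learning algorithm used only Lemmas 1 and 3, so
$$E_{\rm FL}^{\rm cell}(\epsilon)\le C\,\frac{d\sigma_z^2}{\beta_{\rm c}}\log\Big(1+\frac1{N\epsilon}\Big).\tag{21}$$
Combining (19)–(21) with Theorem 1 and $\beta/\beta_{\rm c}=L^{\alpha/2-1}$ proves Corollary 1. $\blacksquare$
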